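\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,natbib,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\renewcommand{\tilde}{\widetilde}
\renewcommand{\hat}{\widehat}
\newcommand{\eps}{\varepsilon}
\newcommand{\cU}{\mathcal U}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[]{The exact minimax uniform error in nonparametric regression for locally stationary functional time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the minimax error, with its exact constant, for estimating a time-varying regression function uniformly in time at a fixed value of a locally stationary functional covariate. The error is the root of an equation in the small ball probabilities, which may decay at any speed and may vary with time. It is attained by an estimator that uses the smoothness constants, but neither the law of the covariates nor the noise level. The noise needs only a finite variance. For fractal-type covariates we obtain an explicit constant and a rate polynomially faster than that of Kurisu (2022). For exponential-type covariates, such as Brownian paths, we obtain a three-term expansion.
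\end{abstract}

\maketitle

\section{Introduction}

Daily temperature profiles and intraday price paths are examples of curves that are recorded in sequence and used to explain a scalar response. Kernel regression on stationary covariates of this kind is studied in \cite{Ma05} and \cite{FeVi06}. Its accuracy depends on the probability $\phi(h)$ that the covariate lies within distance $h$ of the target curve $x$. For independent data, lower bounds in terms of $\phi$ and adaptive estimators can be found in \cite{Mas12} and \cite{ChRo16}.

Over a long period, both the law of the curves and the regression function may drift. Local stationarity (\cite{Da97}) describes such drift. It was applied to nonparametric regression by \cite{Vo12} and to functional data by \cite{vaEi18}. The closest work to ours is \cite{Ku22}, who considers a regression function $m(u,x)$ that is twice differentiable in rescaled time $u$ and $\beta$-H\"older in $x$. Theorem 3.1 of that paper bounds the error of the Nadaraya--Watson (NW) estimator at a fixed $x$, uniformly over $u$ away from the endpoints, by
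\begin{equation}\label{old}
O_p\left(\sqrt{\frac{\log T}{Th\phi(h)}}+h^{2\wedge\beta}\right).
\end{equation}
Its assumptions force $\phi$ to decay at most polynomially. \cite{TiAlBo25} give upper bounds for conditional distributions in the same framework. These upper bounds leave open how small the error can be.

In Euclidean problems, the minimax uniform error is known together with its constant. We refer to \cite{Ko93} and \cite{Do94a} for regular designs and white noise, to \cite{Be04a} for anisotropic classes, and to \cite{Be04b} and \cite{Ga07} for random designs with a positive continuous density. These results rescale the problem to a single limiting extremal problem. A functional covariate has no design density, and such a limit need not exist, even under the assumptions of \cite{Ku22}.

This paper finds the exact minimax error without a scaling limit. We (1) construct an estimator that satisfies \eqref{old} on all of $[0,1]$ with no bandwidth to choose, (2) identify a sequence $\psi_T$ such that its error is at most $(1+o(1))\psi_T$, while for $\beta\le1$ and Gaussian noise no estimator achieves $(1-\eps)\psi_T$, and (3) evaluate the minimax error for the two standard types of small ball probabilities. When $\phi(h)$ is of order $h^\tau$, the exponent of $(\log T)/T$ improves from $\beta/(2\beta+\tau+1)$ to $\beta/(2\beta+\tau+\beta/2)$, and the constant is explicit. We are not aware of an earlier exact result for this model.

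Several ingredients are borrowed. Computing weights from a least favorable function at the observed design is the method of \cite{Do94b} and \cite{ArKo18}, and thresholded weights go back to \cite{SaYl78}. The influence function that handles heavy tails is due to \cite{Ca12}. The lower bound by many independent signs follows \cite{Ko93}. What we add is equation \eqref{psi} for $\psi_T$, the proof that it marks a sharp threshold, and a comparison of the empirical and population extremal problems for general small ball probabilities.

Section \ref{sec:set} describes the model. Section \ref{sec:main} gives the estimator and the results, and Section \ref{sec:con} discusses their scope. The proofs are in the Appendix.

\subsection{Notations}
We write $a_T\lesssim b_T$ if $a_T\le Cb_T$ for a constant $C$ and all large $T$, and $a_T\asymp b_T$ if also $b_T\lesssim a_T$. The positive constants $c,C$ may change from line to line. The symbols $\vee$ and $\wedge$ denote maximum and minimum, and $a_+=a\vee0$. We write $|A|$ for Lebesgue measure or cardinality, and $\Phi$ for the standard normal distribution function.

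\section{Settings}\label{sec:set}

This section specifies the model, the class of regression functions and the covariate process.

\subsection{Model}
Let $(\mathscr H,d)$ be a semi-metric space, so that $d$ has the properties of a metric except that distinct points may be at distance zero. We observe $(Y_{t,T},X_{t,T})\in\mathbb R\times\mathscr H$ with
\begin{equation}\label{model}
Y_{t,T}=m\left(\frac tT,X_{t,T}\right)+\sigma\left(\frac tT,X_{t,T}\right)\xi_t,\qquad t=1,\dots,T.
\end{equation}
Fix $x\in\mathscr H$ and a closed interval $\cU\subset[0,1]$ of positive length; $\cU=[0,1]$ is allowed. The error of an estimator $\tilde m$ is
\[
\|\tilde m-m\|=\sup_{u\in\cU}|\tilde m(u,x)-m(u,x)|.
\]
Fix $L,c_m,\beta,M>0$. Let $\Sigma$ be the set of differentiable $g:[0,1]\to\mathbb R$ whose derivative is $L$-Lipschitz. Let $\cM$ be the set of $m$ such that, for all $u,y,y'$,
\[
m(\cdot,x)\in\Sigma,\qquad |m(u,x)|\le M,\qquad |m(u,y)-m(u,y')|\le c_md(y,y')^\beta .
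\]
Every $m$ satisfying Condition (M4) of \cite{Ku22} belongs to such a class. We say that an event holds \emph{with high probability} (w.h.p.) if its probability tends to one uniformly in $m\in\cM$.

\subsection{Local stationarity}
We use Definition 2.1 of \cite{Ku22}.

\begin{definition}\label{def:ls}
The array $\{X_{t,T}\}$ is locally stationary with exponent $\rho>0$ if for every $u\in[0,1]$ there is a strictly stationary process $\{X_t^{(u)}\}$ such that
\[
d(X_{t,T},X_t^{(u)})\le\left(\left|\frac tT-u\right|+\frac1T\right)U_{t,T}^{(u)}\quad\text{a.s.},\qquad \sup_{u,t,T}E[(U_{t,T}^{(u)})^\rho]<\infty .
\]
\end{definition}

Put $F_u(h)=P(d(x,X_0^{(u)})\le h)$ and $\phi(h)=\inf_{u\in[0,1]}F_u(h)$. By Definition \ref{def:ls}, the law of $d(x,X_0^{(u)})$ is weakly continuous in $u$, so $F_u(h)$ is measurable in $u$.

\subsection{Dependence condition}
For $S\subset\{1,\dots,T\}$, let $N_S(h)$ be the number of $t\in S$ with $d(x,X_{t,T})\le h$. Our only restriction on dependence is that, for some $C,h_0>0$ and all $T$, $S$ and $0<h\le h_0$,
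\begin{equation}\label{var}
\Var(N_S(h))\le C\left(E[N_S(h)]+|S|(Th)^{-\rho}\right).
\end{equation}
This holds, for example, for arrays with summable maximal correlation coefficients.

\section{Main results}\label{sec:main}

We first define the estimator and bound its rate. We then give the exact minimax error and evaluate it in two cases.

\subsection{Estimation of the regression function}
Put $R(y)=c_md(x,y)^\beta$ and $R_t=R(X_{t,T})$. Fix $\eta\ge0$; the main theorem uses $\eta=0$. The construction, for large $T$, has three stages.

\emph{Pilot estimates.} Let $n=\lceil\log T\rceil$, and let $\cP$ be the set of multiples of $n$ in $\{1,\dots,T\}$. Cut $[0,1]$ into $n$ equal bins. Among the $t\in\cP$ with $t/T$ in a given bin, select the $n^3$ indices with the smallest $R_t$, breaking ties by index. For $u$ in this bin, let $\hat\mu(u)$ and $\hat s(u)$ be the averages of $Y_{t,T}$ and $Y_{t,T}^2\wedge n$ over the selected indices. Put
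\[
\hat\sigma^2(u)=(1+\eta)\{(\hat s(u)-\hat\mu(u)^2)\vee n^{-1}\}.
\]

\emph{Weights.} For an integer $3\le K\le T$, let $u_0<\dots<u_K$ divide $\cU$ into $K$ equal parts. Let $S_j$ be the set of $t\notin\cP$ with $|t/T-u_j|\vee R_t\le1/\log K$. Define
\begin{equation}\label{Ihat}
\hat I_j(z)=\frac1{\hat\sigma^2(u_j)}\min\Big\{\sum_{t\in S_j}(|g(t/T)|-R_t)_+^2:\ g\in\Sigma,\ g(u_j)=z\Big\}.
\end{equation}
The minimum is the least squared Euclidean norm on the set
\[
\mathcal C_j(z)=\{(g(t/T)+e_t)_{t\in S_j}:\ g\in\Sigma,\ g(u_j)=z,\ |e_t|\le R_t\}.
\]
This set is the sum of a compact convex set and a linear subspace, so the minimum is attained. The function $\hat I_j$ is convex on $\mathbb R$, hence continuous. For $z>0$, call $(K,z)$ \emph{admissible} if
\begin{equation}\label{adm}
\sum_{j=0}^K\exp(-\hat I_j(z)/2)\le\frac1{\log K}.
\end{equation}
Let $(\hat K,\hat z)$ be the admissible pair that minimizes $z+L/(8K^2)$, with the smallest $K$ in case of ties, and let $\hat r$ be the minimum value. If there is no admissible pair, put $\hat r=\infty$ and $\hat m=0$. With $g_j$ a minimizer in \eqref{Ihat} for $(\hat K,\hat z)$, the weights are
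\[
w_{tj}=\sgn(g_j(t/T))\,(|g_j(t/T)|-R_t)_+,\qquad t\in S_j .
\]
They form the unique point of least norm in $\mathcal C_j(\hat z)$.

\emph{Averaging.} With $\chi(y)=\sgn(y)\log(1+|y|+y^2/2)$, put
\begin{equation}\label{est}
\hat m(u_j,x)=\hat\mu(u_j)+\frac{\hat\sigma^2(u_j)}{\sum_{t\in S_j}w_{tj}}\sum_{t\in S_j}\chi\left(\frac{w_{tj}(Y_{t,T}-\hat\mu(u_j))}{\hat\sigma^2(u_j)}\right),
\end{equation}
and interpolate linearly between the $u_j$. The sum of the weights is positive by \eqref{bias} below. If $\chi$ is replaced by the identity, \eqref{est} is an NW estimator in which the distance to $x$ is subtracted from a time kernel. The estimator depends on $L$, $c_m$ and $\beta$, but not on $M$, $\sigma$, $\rho$ or $F_u$.

We work under the following conditions.

\begin{assumption}\label{ass}
\begin{enumerate}
\item[(A1)] $\{X_{t,T}\}$ is locally stationary with exponent $\rho$.
\item[(A2)] $F_u(h)>0$ for all $u$ and all $h>0$. For every $\eps>0$ there is $\delta>0$ such that $F_v((1+\eps)h)\ge\delta F_u(h)$ whenever $|u-v|\le\delta$ and $0<h\le\delta$.
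\item[(A3)] The bound \eqref{var} holds.
\item[(A4)] The $\xi_t$ are i.i.d.\ with mean zero and variance one, and are independent of $\{X_{t,T}\}$. The function $\sigma$ is positive and measurable, $\sigma_u:=\sigma(u,x)$ is continuous in $u$, and $\sup_u\sup_{y:d(x,y)\le h}|\sigma(u,y)-\sigma_u|\to0$ as $h\to0$.
\end{enumerate}
\end{assumption}

By compactness, (A2) gives $\phi(h)>0$ for all $h>0$. It places no limit on the speed at which $\phi$ decays. It also allows $F_u(h)/F_v(h)$ to be unbounded, as it is at $x=0$ for Brownian paths with a time-varying scale.

\begin{remark}\label{rem:weaker}
The assumptions of Theorem 3.1 in \cite{Ku22}, with standardized errors, imply Assumption \ref{ass}. Only (A3) needs an argument. Those assumptions give $F_u\asymp\phi$, joint small ball probabilities $O(\phi(h)^2)$ and strong mixing coefficients $O(k^{-2})$. Therefore
\[
\Var(N_S(h))\le E[N_S(h)]+C|S|\sum_{k\ge1}\big(\phi(h)^2\wedge k^{-2}\big)\le E[N_S(h)]+C|S|\phi(h).
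\]
They also give $\int_0^h\phi\ge ch\phi(h)$ for small $h$, so $\phi((1-c/2)h)\ge c\phi(h)/2$ by monotonicity. Markov's inequality and (A1) then yield $\phi(h)\lesssim P(d(x,X_{t,T})\le h)+(Th)^{-\rho}$, and \eqref{var} follows.
\end{remark}

\subsection{Uniform convergence rates}
The statistic $\hat r$ is an observable bound for the error, so it also provides a simultaneous confidence band.

\begin{proposition}\label{prop}
Suppose that Assumption \ref{ass} holds.
\begin{enumerate}
\item[(i)] If $\eps\ge0$ and $\eps+\eta>0$, then $\|\hat m-m\|\le(1+\eps)\hat r$ w.h.p.
\item[(ii)] Let $h=h_T\to0$ satisfy $N:=T\phi(h)\to\infty$ and $(Th)^\rho\phi(h)\to\infty$. Then, w.h.p.,
\[
\hat r\le C\left\{h^\beta+\left(\frac{\log N}{N}\right)^{2/5}\right\}.
\]
\end{enumerate}
\end{proposition}

The proof of \eqref{old} in \cite{Ku22} uses $\rho\ge1$ and $Th\phi(h)\to\infty$, which imply the conditions in (ii). Moreover, $(\log N/N)^{2/5}\le h^2+\sqrt{\log N/(Nh)}$. Hence $\hat m$ satisfies \eqref{old} for every bandwidth sequence allowed there, and it does so on all of $[0,1]$.

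\subsection{The exact minimax error}
Put $\Lambda_v(z)=E[(z-R(X_0^{(v)}))_+^2]$. The population version of \eqref{Ihat} is
\[
I_u(z)=\frac{T}{\sigma_u^2}\inf\left\{\int_0^1\Lambda_v(|g(v)|)\,dv:\ g\in\Sigma,\ g(u)=z\right\}.
\]
It is upper semicontinuous in $u$, and continuous and nondecreasing in $z\ge0$. Let $\psi_T$ be the unique positive solution of
\begin{equation}\label{psi}
\int_{\cU}\exp(-I_u(\psi_T)/2)\,du=\sqrt{\psi_T}.
\end{equation}
To interpret this equation, note that a function in $\Sigma$ needs time of order $\sqrt{\psi_T}$ to move between peaks of heights $\psi_T$ and $-\psi_T$. The probability of mistaking the sign of a least favorable peak at $u$ is roughly $\exp(-I_u(\psi_T)/2)$. Thus $\psi_T$ is the level at which about one mistake is expected.

Lemma \ref{lem:thr} shows that $\psi_T\to0$ and $T\psi_T^{5/2}\to\infty$. We need the stationary approximation to be accurate at this level.

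\begin{assumption}\label{ass:L}
$T^{1-\rho}\psi_T^{5/2-\rho/\beta}=o(\log(1/\psi_T))$.
\end{assumption}

The left side equals $(T\psi_T^{5/2})^{1-\rho}\psi_T^{\rho(5/2-1/\beta)}$. The assumption is therefore automatic when $\rho\ge1$ and $\beta\ge2/5$. Remark \ref{rem:sharp} shows that it cannot be omitted in general. Our main result is the following.

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{ass} and \ref{ass:L} hold, and let $\eps\in(0,1)$.
\begin{enumerate}
\item[(i)] For $\eta=0$, we have $\hat r\le(1+\eps)\psi_T$ w.h.p., and
\[
\lim_{T\to\infty}\sup_{m\in\cM}P\big(\|\hat m-m\|>(1+\eps)\psi_T\big)=0 .
\]
\item[(ii)] If $\beta\le1$ and the $\xi_t$ are Gaussian, then
\[
\lim_{T\to\infty}\inf_{\tilde m}\sup_{m\in\cM}P\big(\|\tilde m-m\|>(1-\eps)\psi_T\big)=1 .
\]
The infimum is over all estimators, including those that use $\sigma$ and the law of $\{X_{t,T}\}$.
\end{enumerate}
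\end{theorem}

The lower bound holds for each covariate process satisfying the assumptions. In particular, serial dependence has no effect even on the constant. The restriction $\beta\le1$ is natural, since on a normed space $\beta>1$ forces $m(u,\cdot)$ to be constant. Part (ii) remains true if $m(\cdot,y)$ must be twice continuously differentiable for every $y$, as in \cite{Ku22}; see the comment after Lemma \ref{lem:sign}.

\subsection{Fractal-type and exponential-type processes}
For $q\ge2$, define
\[
\Gamma_q=\min_{0\le\vartheta<1}\frac{2B_q(\vartheta)}{1-\vartheta^{q+1/2}},\qquad B_q(\vartheta)=\int_{-\vartheta}^1\frac{|y|^q\,dy}{\sqrt{2\{(1-y)\wedge(y+\vartheta)\}}}.
\]

\begin{theorem}\label{thm:frac}
Suppose that Assumption \ref{ass} holds and that $F_u(h)/h^\tau\to f(u)$ uniformly in $u$ as $h\to0$, where $\tau>0$ and $f$ is positive and continuous. Then Assumption \ref{ass:L} is equivalent to
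\begin{equation}\label{rho}
\rho(5\beta/2+\tau-1)\ge\tau .
\end{equation}
In that case, with $q=2+\tau/\beta$,
\[
\psi_T=(1+o(1))\left(\frac{q(q-1)L^{1/2}c_m^{\tau/\beta}}{(2q+1)\Gamma_q}\ \max_{u\in\cU}\frac{\sigma^2(u,x)}{f(u)}\ \frac{\log T}{T}\right)^{\frac{2\beta}{5\beta+2\tau}} .
\]
\end{theorem}

For $\beta<2$, the exponent exceeds the exponent $\beta/(2\beta+\tau+1)$ obtained by optimizing \eqref{old}. It has the usual anisotropic form, and the gain comes from smoothing on different scales in time and in $\mathscr H$.

\begin{remark}\label{rem:sharp}
Condition \eqref{rho} is sharp. Take $\mathscr H=[0,1]$, $x=0$ and $\beta\le1$. Let $X_t^{(u)}=X_t$ be i.i.d.\ with $F_u(h)=h^\tau$, and put $X_{t,T}=X_t\vee h_T$ with $h_T=T^{-\rho/(\rho+\tau)}$. Since $(Th_T)^\rho h_T^\tau=1$, (A1) holds, and so do (A2) and (A3). The two functions $m(u,y)=\pm c_m(h_T^\beta-y^\beta)_+$ generate the same data. Under one of them, any estimator errs by at least $c_mh_T^\beta$ with probability at least $1/2$. When \eqref{rho} fails, $h_T^\beta/\psi_T\to\infty$, because $\psi_T\asymp(\log T/T)^{2\beta/(5\beta+2\tau)}$ by the first paragraph of the proof of Theorem \ref{thm:frac}.
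\end{remark}

When $\phi$ decays exponentially, the leading term of the error does not change if $T$ is multiplied by a power of $\log T$. The next result is finer: it determines the error up to a constant factor in the sample size.

\begin{theorem}\label{thm:exp}
Suppose that Assumption \ref{ass} holds with $\rho>1$ and that $\cU\subset(0,1)$. Suppose that $F_u(h)\asymp h^\tau\exp(-c_0h^{-\gamma})$ uniformly in $u$ as $h\to0$, where $c_0,\gamma>0$ and $\tau\in\mathbb R$. Put
\[
r_T(y)=c_m\left(\frac{c_0}{\log T-\kappa\log\log T-\log\log\log T-y}\right)^{\beta/\gamma},\qquad\kappa=\frac{2\tau+5\beta+5\gamma}{2\gamma}.
\]
\begin{enumerate}
\item[(i)] For every $\eta>0$ there is a constant $y$ such that $\|\hat m-m\|\le r_T(y)$ w.h.p.
\item[(ii)] If $\beta\le1$ and the $\xi_t$ are Gaussian, then
\[
\lim_{y\to\infty}\liminf_{T\to\infty}\inf_{\tilde m}\sup_{m\in\cM}P\big(\|\tilde m-m\|\ge r_T(-y)\big)=1.
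\]
\end{enumerate}
\end{theorem}

For an example, take $X_{t,T}=a_{t/T}+W_t$ in $C[0,1]$ with the supremum norm. Here the $W_t$ are independent Brownian motions, $u\mapsto a_u$ is Lipschitz, and $x-a_u$ is bounded in the Cameron--Martin norm. The theorem applies with $c_0=\pi^2/8$, $\gamma=2$ and $\tau=0$.

\section{Concluding remarks}\label{sec:con}

We have found the exact minimax uniform error in model \eqref{model}, together with an estimator and a confidence band that attain it. As in \cite{Ku22}, the point $x$ is fixed, the errors are independent of the covariates, and the bounds hold in probability.

Three questions remain open. First, our estimator uses $L$, $c_m$ and $\beta$, and we have not studied adaptation to them. Second, $\cM$ bounds the second time derivative only at $x$. If the bound is imposed at every point, our upper bounds still hold, but the optimal constant may be smaller. Third, we have not identified the bounded term $y$ in Theorem \ref{thm:exp}.

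\appendix

\section{Proofs}

Constants and $o(\cdot)$ terms are uniform in $m$ and in the time points involved. They may depend on fixed parameters such as $\eps$. Put $G_v(z)=P(R(X_0^{(v)})\le z)$. Then (A2) also holds for $G_v$, and $\Lambda_v(z)=\int_0^z2(z-r)G_v(r)\,dr$.

We use three elementary facts. By Markov's inequality,
\begin{equation}\label{markov}
P\big(d(X_{t,T},X_t^{(v)})>h\big)\le C(Th)^{-\rho}\qquad\text{if }|v-t/T|\le1/T .
\end{equation}
By \eqref{var}, if $s\ge0$, $h\le h_0$ and $|S|(Th)^{-\rho}\le E[N_S(h)]+s$, then for $\theta>0$,
\begin{equation}\label{cheb}
P\big(|N_S(h)-E[N_S(h)]|>\theta(E[N_S(h)]+s)\big)\le\frac{C}{\theta^2(E[N_S(h)]+s)} .
\end{equation}
Finally, replacing $g$ by $\lambda g$ shows that
\begin{equation}\label{scale}
I_u(\lambda z)\le\lambda^2I_u(z),\qquad\hat I_j(\lambda z)\le\lambda^2\hat I_j(z)\qquad(0\le\lambda\le1).
\end{equation}

\subsection{Proof of Proposition \ref{prop}}

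\begin{proof}
(Step 1) We show that, in probability and uniformly in $m$,
\begin{equation}\label{pilot}
\sup_u|\hat\mu(u)-m(u,x)|+\sup_u|\hat\sigma^2(u)-(1+\eta)\sigma_u^2|\to0 .
\end{equation}
Fix a small $h>0$. By \eqref{markov}, $P(d(x,X_{t,T})\le2h)\ge\phi(h)/2$ for large $T$. By \eqref{cheb} with $s=0$, every bin contains at least $cT/n^2$ indices of $\cP$ with $d(x,X_{t,T})\le2h$, except with probability $O(n^3/T)$. So the largest distance from $x$ to a selected covariate tends to zero in probability.

The functions $m(\cdot,x)$ are $(2M+L)$-Lipschitz. Hence, given the covariates, the selected responses in the bin of $u$ have mean $m(u,x)+o_p(1)$ and variance $\sigma_u^2+o_p(1)$, uniformly. They satisfy $Y_{t,T}^2\le C(1+\xi_t^2)$ once the selected covariates are close to $x$. Truncation at $n$ then changes their second moments by $o(1)$, and both averages have conditional variance $O(n^{-2})$. Chebyshev's inequality and a union bound over the $n$ bins give \eqref{pilot}.

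(Step 2) We prove (ii). Put $z=c_m(2h)^\beta+(\log N/N)^{2/5}$ and $K=\lceil z^{-1/2}\rceil$. Then $K\to\infty$ and $K\lesssim N^{1/5}$. Cut $[0,1]$ into equal cells whose length is of order $\sqrt z$ and at most $\sqrt z/(8+4L)$. Again $P(d(x,X_{t,T})\le2h)\ge\phi(h)/2$. By \eqref{cheb}, every cell contains at least $cN\sqrt z$ points $t/T$ with $t\notin\cP$ and $R_t\le z$, except with probability $O(1/(Nz))=o(1)$.

Let $g\in\Sigma$ and $g(u_j)=Zz$ with $Z\ge4$. By Lemma \ref{lem:g}, $|g|\ge Zz/2$ on a whole cell within distance $\sqrt z$ of $u_j$. The points just counted in this cell have indices in $S_j$. Hence, w.h.p.,
\[
\min_j\hat I_j(Zz)\ge cZ^2Nz^{5/2}\ge cZ^2\log N .
\]
So $(K,Zz)$ is admissible for a large constant $Z$, and $\hat r\le(Z+L)z$.

(Step 3) We prove (i). The conditions of (ii) hold if $h\to0$ slowly enough. Therefore $\hat r\to0$ and $\hat K\to\infty$ in probability. Let $\mathcal G$ be generated by the covariates and $\{\xi_t:t\in\cP\}$. The pilots, the grid and the weights are $\mathcal G$-measurable.

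Fix $j$. Write $w_t=w_{tj}$, $W=\sum_tw_t$, $V=\sum_tw_t^2$, $\hat\sigma=\hat\sigma(u_j)$ and $\Delta_t=m(t/T,X_{t,T})-m(u_j,x)$. By \eqref{adm}, $V=\hat\sigma^2\hat I_j(\hat z)>0$. Both vectors $(\hat z\pm\Delta_t)_{t\in S_j}$ lie in the convex set $\mathcal C_j(\hat z)$, whose point of least norm is $w$. Their inner products with $w$ are therefore at least $V$, that is,
\begin{equation}\label{bias}
\Big|\sum_tw_t\Delta_t\Big|\le\hat zW-V .
\end{equation}
In particular $\hat zW\ge V>0$.

By \eqref{pilot}, (A4), $\hat K\to\infty$ and $\eps+\eta>0$, w.h.p.
\[
E[(Y_{t,T}-\hat\mu(u_j))^2\mid\mathcal G]\le(1+2\eps)\hat\sigma^2(u_j)\qquad\text{for all $j$ and all }t\in S_j .
\]
We have $e^{\pm\chi(y)}\le1\pm y+y^2/2$ for all $y$. Apply the exponential Markov inequality to the sum in \eqref{est}, whose terms are independent given $\mathcal G$. On the above event, \eqref{bias} gives
\begin{align*}
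&P\big(\pm(\hat m(u_j,x)-m(u_j,x))>(1+\eps)\hat z\mid\mathcal G\big)\\
&\qquad\le\exp\left(\frac{\pm\sum_tw_t\Delta_t+(\frac12+\eps)V-(1+\eps)\hat zW}{\hat\sigma^2}\right)\le\exp(-\hat I_j(\hat z)/2).
\end{align*}
The sum of these bounds over $j$ and both signs is at most $2/\log\hat K$, which tends to zero. Linear interpolation adds at most $L/(8\hat K^2)$ to the error.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Write
\[
\psi=\psi_T,\qquad b=\sqrt\psi,\qquad\ell=\log(1/\psi),\qquad D=\ell\psi^{-5/2},
\]
so that $\psi^2Db=\ell$. The first lemma shows that \eqref{psi} is a sharp threshold. It does not use Assumption \ref{ass:L}.

\begin{lemma}\label{lem:thr}
We have $\psi\to0$. For each $\eps\in(0,1)$ there is $c>0$ such that, for large $T$:
\begin{enumerate}
\item[(i)] $TG_v((1+\eps)\psi)\ge cD$ for all $v\in[0,1]$ within distance $c$ of $\cU$; in particular, $T\psi^{5/2}\ge c\ell$;
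\item[(ii)] $\int_\cU\exp(-I_u((1-\eps)\psi)/2)\,du\ge\psi^{1/2-c}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each $\eps$ there is $\delta>0$ such that, for $0<z\le\delta$ and $|u-v|\le\delta$,
\begin{equation}\label{sand}
\delta Tz^{5/2}G_v((1-\eps)z)\le I_u(z)\le\delta^{-1}Tz^{5/2}G_v((1+\eps)z).
\end{equation}
For the upper bound, use the function
\begin{equation}\label{bump}
g_{u,z}(v')=z\cos^2\Big(\big(|v'-u|\sqrt{L/(2z)}\big)\wedge\frac\pi2\Big),
\end{equation}
which belongs to $\Sigma$, together with $\Lambda_{v'}(z)\le z^2G_{v'}(z)$ and (A2). For the lower bound, Lemma \ref{lem:g} gives an interval of length $c\sqrt z$ near $u$ on which $|g|\ge(1-\eps/3)z$. There $\Lambda_{v'}(|g(v')|)\ge(\eps z/3)^2G_{v'}((1-2\eps/3)z)$, and (A2) applies again.

By \eqref{sand}, $\inf_uI_u(z)\to\infty$ for each small fixed $z$, so $\psi\to0$. Let $v$ be within $\delta/2$ of $\cU$. The measure of $\cU\cap[v-\delta,v+\delta]$ is bounded below. By \eqref{psi}, this set contains a point $u$ with $I_u(\psi)\ge\ell-C$. Now \eqref{sand} gives (i).

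For (ii), take $\delta$ from \eqref{sand} with $\eps/2$ in place of $\eps$. Since $(1+\eps/2)(1-\eps)\le1-\eps/2$,
\[
I_{u'}((1-\eps)\psi)\le\delta^{-2}I_u(\psi)\qquad\text{for }|u-u'|\le\delta .
\]
If $I_u(\psi)\le\delta^2\ell/2$ for some $u\in\cU$, the integral in (ii) is therefore at least $c\psi^{1/4}$. Otherwise \eqref{scale} gives $I_u((1-\eps)\psi)\le I_u(\psi)-\eps\delta^2\ell/2$ on $\cU$. By \eqref{psi}, the integral is then at least $\psi^{1/2-\eps\delta^2/4}$.
\end{proof}

Define three measures on $[0,1]\times[0,\infty)$:
\[
\nu(dv,dr)=T\,dv\,G_v(dr),\qquad\nu_1=\sum_{t\le T}\delta_{(t/T,R_t)},\qquad\nu_2=\sum_{t\le T,\ t\notin\cP}\delta_{(t/T,R_t)} .
\]
For any of them, write $\mu(A,z)=\mu(A\times[0,z])$ and $Q_\mu(g)=\int(|g(v)|-r)_+^2\,\mu(dv,dr)$.

\begin{lemma}\label{lem:count}
There are numbers $\theta=\theta_T\to0$ and events $E_T$, determined by the covariates, such that $P(E_T)\to1$ and the following holds on $E_T$. Cut $(0,1]$ into $\lceil1/(\theta b)\rceil$ equal half-open cells. If one of $\mu,\mu'$ is $\nu$ and the other is $\nu_1$ or $\nu_2$, then for every cell $A$ and $0\le z\le\psi/\theta$,
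\begin{equation}\label{comp}
\mu(A,z)\le(1+\theta)\mu'(A,z+\theta\psi)+\theta D|A| .
\end{equation}
\end{lemma}

\begin{proof}
By a diagonal argument, it suffices to treat a fixed $\theta\in(0,1)$. Put $z_i=i\theta\psi/4$ and $h_i=(z_i/c_m)^{1/\beta}$ for $1\le i\le4\theta^{-2}+4$. The $h_i$ and their successive differences are of order $\psi^{1/\beta}$. Assumption \ref{ass:L} says that $(T\psi^{1/\beta})^{-\rho}=o(D/T)$.

Fix a cell $A$. Let $S$ be the set of $t$ with $t/T\in A$, omitting $\cP$ in the case of $\nu_2$. Put $A_S=\bigcup_{t\in S}((t-1)/T,t/T]$. Since $Tb\to\infty$ and $n\to\infty$, we have $|A\triangle A_S|=o(|A|)$. By (A2), $G_v(z_i)\le CG_{v'}(z_{i+1})$ for $v,v'\in A\cup A_S$. Hence
\[
\nu(A,z_i)\le(1+o(1))\nu(A_S,z_{i+1}),\qquad\nu(A_S,z_i)\le(1+o(1))\nu(A,z_{i+1}).
\]
By \eqref{markov},
\[
\nu(A_S,z_i)\le E[N_S(h_{i+1})]+o(D|A|),\qquad E[N_S(h_i)]\le\nu(A_S,z_{i+1})+o(D|A|).
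\]
By \eqref{cheb} with $s=D|A|$,
\[
|N_S(h_i)-E[N_S(h_i)]|\le\tfrac\theta4(E[N_S(h_i)]+D|A|)
\]
for all $i$ and all cells, except with probability $O(b^{-1}(Db)^{-1})=O(\psi^{3/2})$. Rounding $z$ up to the nearest $z_i$ and combining the three displays gives \eqref{comp}.
\end{proof}

The next lemma passes between the empirical and population problems in both directions. Fix a $C^2$ function $\omega:\mathbb R\to[0,1]$ with $\omega(0)=1$ and support in $[-1,1]$.

\begin{lemma}\label{lem:tr}
Fix $\eps\in(0,1)$ and $C_1>0$. There is $H\ge3$ such that the following holds on $E_T$ for large $T$, with $(\mu,\mu')=(\nu,\nu_2)$ or $(\nu_1,\nu)$. Let $u\in\cU$ and $W_k=[0,1]\cap[u-kb,u+kb]$. Let $g\in\Sigma$ satisfy $g(u)\ge\psi/2$ and
\[
\mathcal E:=\int_{W_{2H}\times[0,H\psi]}(|g(v)|-r)_+^2\,\mu'(dv,dr)\le C_1\ell .
\]
Then $\tilde g(v)=(1-\eps)g(v)\,\omega((v-u)/(Hb))$ satisfies
\[
\tilde g\in\Sigma,\qquad|\tilde g|\le H\psi,\qquad|\tilde g'|\le Hb,\qquad Q_\mu(\tilde g)\le\mathcal E+o(\ell),
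\]
uniformly in $u$ and $g$.
\end{lemma}

\begin{proof}
(Step 1) By Lemma \ref{lem:thr}(i) and \eqref{comp}, every cell $A\subset W_{2H}$ has $\mu'(A,3\psi)\ge cD|A|$ for large $T$, where $c$ does not depend on $H$. Suppose that $|g(v)|=y\psi$ with $v\in W_{H+1}$ and $y\ge12$. By Lemma \ref{lem:g}, $|g|\ge y\psi/2$ on a union of cells in $W_{2H}$ of total length at least $cb$. Thus $\mathcal E\ge cy^2\psi^2Db=cy^2\ell$.

It follows that $|g|\le Z\psi$ on $W_{H+1}$, with $Z$ independent of $H$. By Lemma \ref{lem:g}, $|g'|\le(2Z+L)b$ there. The product rule gives
\[
|\tilde g'|\le C(Z+L)b,\qquad|\tilde g''|\le(1-\eps)\{L+C(Z+L)/H\}\quad\text{a.e.},
\]
where $C$ depends only on $\omega$. A large $H\ge Z$ gives the first three claims. We fix this $H$.

(Step 2) Let $W^*\subset W_{H+1}$ be the union of the cells that meet $W_H$. We claim that
\begin{equation}\label{small}
\mu'(W^*,0.05\psi)\lesssim Db .
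\end{equation}
By Lemma \ref{lem:g}, $|g|\ge0.4\psi$ on a union of cells $B\subset W_1$ with $|B|\asymp b$. Hence $\mu'(B,0.3\psi)\le\mathcal E/(0.1\psi)^2\lesssim Db$. Then \eqref{comp} gives $\nu(B,0.2\psi)\lesssim Db$, and (A2) gives $\nu(W^*,0.1\psi)\lesssim Db$. A second use of \eqref{comp} gives \eqref{small}. If $\mu'=\nu$, monotonicity replaces both uses of \eqref{comp}.

(Step 3) For a cell $A\subset W^*$, put $y_A=\sup_A|\tilde g|$. By \eqref{comp}, the contribution of $A$ to $Q_\mu(\tilde g)$ is at most
\[
\int_0^{y_A}2(y_A-z)\mu(A,z)\,dz\le(1+\theta)\int_{A\times[0,\infty)}(y_A+\theta\psi-r)_+^2\,d\mu'+\theta H^2\psi^2D|A| .
\]
The last terms sum to $O(\theta\ell)$. For the cells with $y_A\le\sqrt\theta\psi$, the integrals on the right sum to at most $4\theta\psi^2\mu'(W^*,2\sqrt\theta\psi)$, which is $O(\theta\ell)$ by \eqref{small}. On any other cell, for large $T$,
\[
\inf_A|g|\ge\frac{y_A}{1-\eps}-(2Z+L)\theta\psi\ge y_A+\theta\psi .
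\]
Since $|g|\le H\psi$ on $W^*$, the integrals for these cells sum to at most $\mathcal E$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $\eps\in(0,1/4)$, and take $H$ from Lemma \ref{lem:tr} with $C_1=3\max_u\sigma_u^2$.

(Step 1) We prove (i). We work on the intersection of $E_T$ and an event on which the left side of \eqref{pilot} is $o(1)$; this intersection holds w.h.p. Put $z=(1+3\eps)\psi$ and $K=\lceil(H+L)/(\eps b)\rceil$. Then $Hb/K\le\eps\psi$ and $L/(8K^2)\le\eps\psi$. For large $T$, we also have $K\le T$ and $2Hb\le1/\log K$.

Suppose that $\hat I_j(z)\le2\ell$. Apply Lemma \ref{lem:tr} with $(\mu,\mu')=(\nu,\nu_2)$ to a minimizer in \eqref{Ihat}, for which $\mathcal E\le\hat\sigma^2(u_j)\hat I_j(z)\le C_1\ell$. We obtain $\tilde g(u_j)=(1-\eps)z\ge(1+\eps)\psi$, so $\tilde g(u)\ge\psi$ when $|u-u_j|\le1/K$. Using $\psi\tilde g/\tilde g(u)$ in the definition of $I_u(\psi)$ gives
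\[
I_u(\psi)\le\hat I_j(z)+o(\ell)\qquad\text{for }|u-u_j|\le1/K .
\]
Each index with $\hat I_j(z)>2\ell$ has $e^{-\hat I_j(z)/2}\le\psi$. Therefore, by \eqref{psi},
\begin{equation}\label{sum}
\sum_{j=0}^Ke^{-\hat I_j(z)/2}\le(K+1)\psi+CKe^{o(\ell)}\int_\cU e^{-I_u(\psi)/2}\,du\le e^{o(\ell)} .
\end{equation}

Next, let $g\in\Sigma$ and $g(u_j)=z$. By Lemma \ref{lem:g}, $|g|\ge(1+5\eps/2)\psi$ on a union of cells $B$ within distance $b$ of $u_j$, with $|B|\ge cb$. By Lemma \ref{lem:thr}(i) and \eqref{comp}, $\nu_2(B,(1+2\eps)\psi)\ge cDb$. Hence $\hat I_j(z)\ge c\ell$ for all $j$, and \eqref{scale} gives
\[
\hat I_j((1+\eps)z)\ge\hat I_j(z)+2c\eps\ell .
\]
Since $\log K\asymp\ell$, \eqref{sum} now shows that $(K,(1+\eps)z)$ is admissible. Thus $\hat r\le(1+6\eps)\psi$ w.h.p. As $\eps$ is arbitrary, (i) follows from Proposition \ref{prop}(i).

(Step 2) We prove (ii). Put $z=(1-\eps)\psi$. By Lemma \ref{lem:thr}(ii),
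\[
\int_\cU e^{-I_u(z)/2}\,1\{I_u(z)\le2\ell\}\,du\ge\psi^{1/2-c}-\psi .
\]
Cut $\cU$ into consecutive intervals of length $3Hb$, the last one possibly shorter. In each interval on which the integrand is not identically zero, choose a point where it is at least half its supremum. Keep either the odd or the even intervals, whichever give the larger sum. This yields points $v_1,\dots,v_J$, at least $3Hb$ apart, with
\[
I_{v_i}(z)\le2\ell,\qquad\sum_{i=1}^Je^{-I_{v_i}(z)/2}\gtrsim\psi^{-c} .
\]
Choose $g_i\in\Sigma$ with $g_i(v_i)=z$ and $Q_\nu(g_i)\le\sigma_{v_i}^2(I_{v_i}(z)+1)$. Apply Lemma \ref{lem:tr} with $(\mu,\mu')=(\nu_1,\nu)$. The functions $\tilde g_i\in\Sigma$ are nonrandom, have disjoint supports and are bounded by $H\psi$. They satisfy $\tilde g_i(v_i)=(1-\eps)^2\psi$.

Apply Lemma \ref{lem:sign} to them. On $E_T$, (A4) gives
\[
V_i\le(1+o(1))\sigma_{v_i}^{-2}Q_{\nu_1}(\tilde g_i)\le I_{v_i}(z)+o(\ell).
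\]
Since $1-\Phi(y)\ge ce^{-y^2/2}/(1+y)$ for $y\ge0$, we get $\sum_i(1-\Phi(\sqrt{V_i}))\ge\psi^{-c+o(1)}\to\infty$ on $E_T$. Hence $\inf_{\tilde m}\sup_mP(\|\tilde m-m\|\ge(1-\eps)^2\psi)\to1$. As $\eps$ is arbitrary, (ii) follows.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:frac} and \ref{thm:exp}}

\begin{proof}[Proof of Theorem \ref{thm:frac}]
Put $\lambda_T=T\psi^{q+1/2}$. By \eqref{sand}, $I_u(\psi)\asymp\lambda_T$ uniformly in $u$, so \eqref{psi} gives $\lambda_T\asymp\ell$. Consequently
\[
\psi\asymp(\log T/T)^{2\beta/(5\beta+2\tau)},\qquad\ell=\frac{2+o(1)}{2q+1}\log T .
\]
The left side in Assumption \ref{ass:L} is thus of order $T^{1-\rho-p}(\log T)^p$, where $p=(5\beta-2\rho)/(5\beta+2\tau)<1$. It is $o(\log T)$ exactly when $1-\rho\le p$, which is \eqref{rho}.

Assume \eqref{rho}. Uniformly in $v$, as $z\to0$,
\[
\Lambda_v(z)=(1+o(1))\frac{2f(v)z^q}{q(q-1)c_m^{\tau/\beta}} .
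\]
Put $k(u)=2\Gamma_qf(u)/\{q(q-1)c_m^{\tau/\beta}L^{1/2}\sigma_u^2\}$. Let $g_0$ be the compactly supported minimizer in Lemma \ref{lem:F}. The function $\psi g_0((\cdot-u)\sqrt{L/\psi})$ shows that $I_u(\psi)\le(k(u)+o(1))\lambda_T$.

Conversely, fix $\eps\in(0,1)$ and $u\in\cU$. Only functions $g$ with $Q_\nu(g)\le C_1\ell$, for a suitable $C_1$, matter in the infimum defining $I_u(\psi)$. For such $g$, Lemma \ref{lem:tr} with $\mu'=\nu$ gives $\tilde g\in\Sigma$, supported within $Hb$ of $u$, with $|\tilde g|\le|g|\wedge H\psi$ and $\tilde g(u)=(1-\eps)\psi$. If $Hb<u<1-Hb$, extend $\tilde g$ by zero to $\mathbb R$. After rescaling, Lemma \ref{lem:F} gives
\[
I_u(\psi)\ge\big((1-\eps)^{q+1/2}k(u)-o(1)\big)\lambda_T .
\]
The remaining $u$ contribute at most $2Hbe^{-c\ell}=o(b)$ to the integral in \eqref{psi}. Take logarithms in \eqref{psi}, use the continuity of $k$, and let $\eps\downarrow0$. This gives $\lambda_T\min_\cU k=(1+o(1))\ell$, which is the stated formula.
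\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
In this proof, put $r=r_T(0)$, $a=r/\log T$ and $\ell=\log\log T$. For fixed $y$, we have $r_T(y)=r+(\beta y/\gamma+o(1))a$. The choice of $\kappa$ gives $TG_v(r)\asymp\ell a^{-5/2}$.

On $(0,r]$, $G_v(z)$ is comparable to $z^{\tau/\beta}\exp(-c_0(z/c_m)^{-\gamma/\beta})$, whose logarithmic derivative is at least $c/a$. Hence $TG_v(z)\le C\ell a^{-5/2}e^{-c(r-z)/a}$, and
\begin{equation}\label{tail}
T\Lambda_v(z)\le C\ell a^{-1/2}e^{-c(r-z)/a}\qquad(0\le z\le r).
\end{equation}

(Step 1) Since $\rho>1$, \eqref{markov} gives $P(R_t\le r_T(1))\ge G_{t/T}(r)-o(1/T)$. Cut $[0,1]$ into $\lceil2/\sqrt a\rceil$ equal cells. By \eqref{cheb}, every cell contains at least $c\ell a^{-2}$ points $t/T$ with $t\notin\cP$ and $R_t\le r_T(1)$, except with probability $O(a^{3/2})$.

Take $K=\lceil a^{-1/2}\rceil$, so that $\log K\asymp\ell$. Since $\cU\subset(0,1)$, both intervals of length $\sqrt a$ adjacent to $u_j$ lie in $[0,1]$. If $g\in\Sigma$ and $g(u_j)=r_T(y)$, then $g\ge r_T(y)-La/2$ on one of them, according to the sign of $g'(u_j)$. This interval contains a cell, and the points counted in that cell have indices in $S_j$.

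So, for large fixed $y$, w.h.p.\ $\min_j\hat I_j(r_T(y))\ge cy^2\ell$, with $c$ independent of $y$. Thus $(K,r_T(y))$ is admissible if $y$ is large enough. Then $\hat r\le r_T(y)+La/8\le r_T(y')$ for a constant $y'$. Proposition \ref{prop}(i) with $\eps=0$ gives (i).

(Step 2) Fix $y\ge1$ and put $z=r-ya$. Take $J\asymp r^{-1/2}$ functions $g_i=g_{v_i,z}$ from \eqref{bump}, with $v_i\in\cU$ and disjoint supports $A_i$. On $A_i$, we have $g_i(v)\le z-c(v-v_i)^2$. By \eqref{markov}, $\rho>1$ and a union bound, w.h.p.\ $R_t\ge R(X_t^{(t/T)})-a$ for all $t$. On this event, the variables in Lemma \ref{lem:sign} satisfy $V_i\le CV_i'$, where
\[
V_i'=\sum_{t:\,t/T\in A_i}\big(g_i(t/T)+a-R(X_t^{(t/T)})\big)_+^2 .
\]
By \eqref{tail}, with constants independent of $y$,
\[
E[V_i']\le C\ell e^{-cy}\frac1{T\sqrt a}\sum_te^{-c(t/T-v_i)^2/a}\le C\ell e^{-cy} .
\]
Note that $\log J\asymp\ell$. By Markov's inequality for $\sum_iV_i'$, at least half of the $V_i$ are at most $\log J$, with probability at least $1-Ce^{-cy}-o(1)$. In that case $\sum_i(1-\Phi(\sqrt{V_i}))\ge J^{1/2-o(1)}\to\infty$. Finally, $z\ge r_T(-2\gamma y/\beta)$ for large $T$, so Lemma \ref{lem:sign} gives (ii).
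\end{proof}

\section{Technical tools}

This section collects three facts used above.

\begin{lemma}\label{lem:g}
Let $g\in\Sigma$ and $0<z\le1$. On any closed interval $A\subset[0,1]$ of length $\sqrt z$,
\[
|g'|\le2z^{-1/2}\max_A|g|+L\sqrt z .
\]
If $|g(v)|\ge z$ and $\eps\in(0,1)$, then $|g|\ge(1-\eps)|g(v)|$ on an interval of length $\eps\sqrt z/(2+L)$ contained in $[0,1]\cap[v-\sqrt z,v+\sqrt z]$.
\end{lemma}

\begin{proof}
The first claim follows from the mean value theorem and the Lipschitz property of $g'$. For the second, choose $A$ containing $v$ and put $y=\max_A|g|\ge z$. Then $|g'|\le(2+L)y/\sqrt z$ on $A$. Take a subinterval of $A$ of the stated length that contains a maximizer of $|g|$.
\end{proof}

The next extremal problem is classical. For $q=2$ it is the control problem of \cite{Fu61}, and for general $q$ it is equivalent to a sharp inequality of \cite{Gab68}. We include a proof of the form that we need.

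\begin{lemma}\label{lem:F}
Among the functions $g:\mathbb R\to\mathbb R$ with $g(0)=1$ and a $1$-Lipschitz derivative, the minimum of $\int|g|^q$ is $\Gamma_q$. It is attained by a compactly supported function.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the infimum. The function $B_q$ is continuous and positive on $[0,1]$, so the minimum defining $\Gamma_q$ exists. For $\vartheta\in[0,1)$, let $g$ descend from $1$ to $-\vartheta$ on $[0,2\sqrt{1+\vartheta}]$, with zero slope at both ends, $g''=-1$ on the first half and $g''=1$ on the second. This arc contributes $B_q(\vartheta)$. Append copies scaled vertically by $(-\vartheta)^k$ and horizontally by $\vartheta^{k/2}$, for $k\ge1$. Continue by zero and extend evenly. The result is a compactly supported competitor with integral $2B_q(\vartheta)/(1-\vartheta^{q+1/2})$. Hence $\Gamma\le\Gamma_q$.

Conversely, a competitor with finite integral tends to zero at infinity, by the argument of Lemma \ref{lem:g}. After a translation, a change of sign and a rescaling that does not increase the integral, we may assume that $g(0)=\max|g|=1$. Then $g'(0)=0$. Reflecting the half with the smaller integral, we may also assume that $g$ is even.

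Put $-\vartheta=\inf g\in[-1,0]$. Since $-\vartheta\le g\le1$ on $\mathbb R$ and $g'$ is $1$-Lipschitz, we have $(g')^2\le2\{(1-g)\wedge(g+\vartheta)\}$. So the descent from $1$ to $-\vartheta$ on the positive half-line contributes at least $B_q(\vartheta)$. If $\vartheta>0$, the infimum is attained, and the half-line beyond that point contributes at least $\vartheta^{q+1/2}\Gamma/2$, by reflection and scaling. Therefore
\[
\Gamma\ge\min_{0\le\vartheta\le1}\{2B_q(\vartheta)+\vartheta^{q+1/2}\Gamma\}.
\]
As $B_q(1)>0$, the minimum is attained at some $\vartheta<1$. This gives $\Gamma\ge\Gamma_q$.
\end{proof}

\begin{lemma}\label{lem:sign}
Let $\beta\le1$ and let the $\xi_t$ be Gaussian. Let $g_1,\dots,g_J\in\Sigma$ be nonrandom, with disjoint supports and $|g_i|\le M/2$. Suppose that $g_i(v_i)\ge z>0$ at points $v_i\in\cU$. Put
\[
V_i=\sum_{t=1}^T\frac{(|g_i(t/T)|-R_t)_+^2}{\sigma^2(t/T,X_{t,T})} .
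\]
Then
\[
\inf_{\tilde m}\sup_{m\in\cM}P(\|\tilde m-m\|\ge z)\ge1-E\Big[\exp\Big(-\sum_{i=1}^J\big(1-\Phi(\sqrt{V_i})\big)\Big)\Big].
\]
\end{lemma}

\begin{proof}
For $s\in\{-1,1\}^J$, put $g_s=\sum_is_ig_i\in\Sigma$ and $m_s(v,y)=\sgn(g_s(v))(|g_s(v)|-R(y))_+$. Then $m_s(\cdot,x)=g_s$. Since $\beta\le1$,
\[
|m_s(v,y)-m_s(v,y')|\le|R(y)-R(y')|\le c_md(y,y')^\beta ,
\]
so $m_s\in\cM$. Draw $s$ uniformly at random. If $\|\tilde m-m_s\|<z$, then $\sgn\tilde m(v_i,x)=s_i$ for all $i$.

Given the covariates, different signs affect disjoint sets of independent Gaussian observations. The best rule for recovering $s$ therefore applies the likelihood ratio test to each sign. It succeeds with probability $\prod_i\Phi(\sqrt{V_i})\le\exp(-\sum_i(1-\Phi(\sqrt{V_i})))$.
\end{proof}

The functions $m_s$ can be made smooth in time. Extend $g_s$ affinely beyond $[0,1]$ and convolve $m_s$ in $v$ with a smooth probability density of small support. The result lies in $\cM$ and is smooth in $v$ for every $y$. For fixed $T$, it converges uniformly to $m_s$ as the support shrinks, and the laws of the data converge in total variation. So Lemma \ref{lem:sign} holds on this smooth subclass at every level below $z$.

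\end{document}
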